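\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,enumerate}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\allowdisplaybreaks

\begin{document}

\title{Dynamic Regression Discontinuity with Many Histories:\\ The Cost of Adjusting for One Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruggieri (2026) identifies long-run effects in dynamic regression discontinuity designs from local common trends, uses limited path independence to cope with the number of treatment histories, and leaves covariate adjustment open. I determine how far these ideas can be combined. Suppose that trends are common given the history and a covariate, that the covariate-averaged effect is the same in each of $K$ histories, and that overlap and H\"older smoothness hold. Without a covariate, $n$ units suffice for consistency whenever $K=o(n^2)$. With a covariate that takes a fixed number $J\geq2$ of values, uniform consistency is possible if and only if $K=o(n^{1+1/(2J)})$. I find the minimax rate, including its logarithmic factor, for every distribution of histories. With a continuous covariate, uniform consistency is possible if and only if $K\leq n^{1+o(1)}$, and a polynomial rate if and only if $K=O(n/\log n)$. If path independence holds only at the target horizon $\tau\geq1$, the threshold without covariates is $n^{3/2}$. It becomes $n^{1+1/(2\tau)}$ when later assignments may also respond to earlier outcome shocks.
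\end{abstract}

\section{Introduction}

In a dynamic regression discontinuity design (RDD), the same units face a threshold rule many times. The leading example, due to Cellini, Ferreira and Rothstein (2010), is a school district that holds a sequence of spending referenda. Districts reach any given referendum with different treatment histories, and the number of possible histories doubles with each period.

Ruggieri (2026) shows that continuity, no anticipation and common trends at the cutoff identify the impulse response within each history. Since most histories contain few units, he introduces \emph{limited path independence}, under which the response is the same across histories with no recent treatment. He also observes that common trends may be more credible given predetermined covariates, and leaves that extension for future research. It is not known how much path independence helps when trends must be compared within histories, with or without covariates.

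In this paper, I answer this question with matching upper and lower bounds, under overlap and H\"older smoothness of order $s$. Let $n$ be the number of units and $K$ the number of histories, and fix a horizon $\tau\geq1$. Without covariates, pairs of units with a shared history are informative, so $K=o(n^2)$ suffices for consistency. A binary covariate only doubles the number of cells, and one might expect it to affect only constants. It lowers the threshold to $n^{5/4}$. With a fixed number $J\geq2$ of covariate values, the minimax root mean squared error is of order
\[
\min\left\{1,\; n^{-\frac{s}{2s+1}}+N^{-\frac{s}{2s+1}}\big[\log(e+N)\big]^{\frac{2J(s+1)}{2s+1}}\right\},\qquad N=\frac{n^{2J+1}}{K^{2J}}.
\]
The reason is that $2J$ units with a shared history can carry no information at all about the common effect.

Two further results complete the picture. First, with one smooth continuous covariate, the minimax error is $\exp\{-\Theta(\log n/\log(e+K\log n/n))\}$ up to constant factors. No estimator then has a polynomial rate unless histories contain order $\log n$ units on average. Second, weakening the identifying assumptions has a similar cost, even without covariates. If path independence is imposed only at horizon $\tau$, the threshold is $n^{3/2}$. If later votes may also react to earlier outcome shocks, it is $n^{1+1/(2\tau)}$.

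The paper relates to three literatures. The first concerns dynamic RDDs (Cellini, Ferreira and Rothstein 2010; Hsu and Shen 2024; Ruggieri 2026), where I know of no lower bound that tracks the number of histories. Noack, Olma and Rothe (2026) study RDDs with many clusters, which affect the variance of a pooled estimator. Here the groups are confounders. The version of common trends that allows feedback is in the spirit of Marcus and Sant'Anna (2021) and Renson et al.\ (2023).

The second concerns adjustment for many strata, an incidental parameter problem (Neyman and Scott 1948). The closest work is Zeng, Balakrishnan, Han and Kennedy (2024). For a static average treatment effect, they show that consistency requires $K=o(n\log n)$ in general, while $K=o(n^2)$ suffices if the effect is the same in all strata. Tan and Syrgkanis (2026) report a matching estimator for the first result. Path independence is an intermediate restriction, since it equates only certain \emph{averages} of stratum effects. I show that it produces an infinite sequence of sharp thresholds between these two, and that the second does not survive even when the averages are over two strata.

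The third supplies the tools. The estimators combine unbiased estimation of products, as in Robins et al.\ (2008), with the sparse grids of Smolyak (1963). That product structure gives univariate rates up to logarithms is known from Lin (2000) and Cai and Yuan (2010). The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). The new step is Lemma \ref{lem:priors}. It builds random smooth functions that satisfy a nonlinear constraint exactly, match all lower moments exactly, and spread the first unmatched moment over many scales.

Section \ref{sec:back} gives background and Section \ref{sec:model} presents the model. Sections \ref{sec:disc} and \ref{sec:cont} treat discrete and continuous covariates. Section \ref{sec:est} constructs the estimator, and Section \ref{sec:concl} concludes. Proofs follow the conclusion.

\section{Background}\label{sec:back}

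Within a history, Proposition 6 of Ruggieri (2026) writes the long-run effect as a sum of two discontinuities. One is in the initial outcome. The other is in outcome growth among units that receive no later treatment, whom I call \emph{stayers}.

To estimate an effect that is common across histories, Section 5.1 of that paper imposes the identifying assumptions directly on the pooled population. Pooling is then valid and the number of histories plays no role. This is an additional restriction, which does not follow from the history-specific assumptions and path independence. For example, take two equally likely histories $h=\pm1$, independent of the running variable, with no treatment effects and with outcome growth $h/2$ for every unit. Let the probability of staying be $1/2$ below the cutoff and $1/2+h/4$ above it. Common trends and path independence hold history by history, yet the pooled estimand equals $1/4$. Pooling fails because approval changes which histories supply the stayers.

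I therefore impose the identifying assumptions within histories. The lower bounds describe what is lost when the pooled restriction is not credible. They do not contradict results that assume it.

\section{A Design with Many Treatment Histories}\label{sec:model}

\subsection{Model Setup}

Fix a focal period, labeled $0$, and later periods $1,\dots,\tau$, with $\tau\geq1$. The population consists of the units to which path independence is meant to apply. A unit has a history $H$ in a finite set, with $p_h=\Prob(H=h)$, a predetermined covariate $X\in\{1,\dots,J\}$, and a running variable $R\in[-1,1]$. The case $J=1$ means no covariate. The focal treatment is $D_0=\I[R\geq0]$.

If $D_0=a$, the unit follows the later treatment path $\bm D(a)=(D_1(a),\dots,D_\tau(a))$. Its potential outcomes are $Y_\sigma(a,\bm v)$, for $0\leq\sigma\leq\tau$ and $\bm v\in\{0,1\}^\tau$. The data are $n$ independent copies of $(H,X,R,\bm D,Y_0,\dots,Y_\tau)$, where $\bm D=\bm D(D_0)$ and $Y_\sigma=Y_\sigma(D_0,\bm D)$. Write
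\[
I_x=\I[X=x],\qquad S_\sigma=\prod_{k=1}^\sigma(1-D_k),\qquad \Delta_\sigma(a)=Y_\sigma(a,\bm 0)-Y_{\sigma-1}(a,\bm 0),
\]
with $S_0=1$. Let $\E_{hxr}$ denote expectation given $(H,X,R)=(h,x,r)$.

\begin{ass}[Continuity and No Anticipation]\label{ass:cont}
The functions $\E_{hxr}\I[\bm D(a)=\bm v']$ and $\E_{hxr}\big[Y_\sigma(a,\bm v)\I[\bm D(a)=\bm v']\big]$ are continuous at $r=0$. At $r=0$, the second takes the same value for all $\bm v$ that agree with $\bm v'$ through period $\sigma$.
\end{ass}

\begin{ass}[Local Common Trends]\label{ass:ct}
One of the following versions holds for all $h$, $x$, $a$ and $\sigma\geq1$.
\begin{enumerate}[(a)]
\item \emph{Strict:} $\E_{hx0}[\Delta_\sigma(a)\mid \bm D(a)]=\E_{hx0}[\Delta_\sigma(a)]$.
\item \emph{Sequential:} $\E_{hx0}[\Delta_\sigma(a)\mid D_1(a),\dots,D_\sigma(a)]=\E_{hx0}[\Delta_\sigma(a)]$.
\end{enumerate}
\end{ass}

Assumptions \ref{ass:cont} and \ref{ass:ct}(a) restate Assumptions 4--6 of Ruggieri (2026), conditional on $(H,X)$. The sequential version is weaker. It allows an outcome shock in one period to influence treatment in the following periods.

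Let $f_h$ be the density of $R$ given $H=h$. For an observed variable $A$, define
\[
g_h[A](r)=f_h(r)\,\E[A\mid H=h,R=r],
\]
and let $g_h^+[A]$ and $g_h^-[A]$ be its right and left limits at zero. For $s>0$, let $\|g\|_s$ be the largest of the supremum norms of the derivatives of order $0,\dots,\lceil s\rceil-1$ and the H\"older constant, with exponent $s-\lceil s\rceil+1$, of the last of them.

\begin{ass}[Smoothness and Overlap]\label{ass:reg}
For all $h$, $x$ and $0\leq k\leq\sigma\leq\tau$, the functions $g_h[I_xS_\sigma]$ and $g_h[I_xS_\sigma Y_k]$ have norm $\|\cdot\|_s$ at most $L$ on each side of zero. Moreover, $g_h[I_x]$ is continuous at zero, $g_h^\pm[I_xS_\tau]\geq\kappa$, and $\E[Y_k^2\mid H,R]\leq L$.
\end{ass}

I fix $L\geq1$ and $0<\kappa\leq2^{-\tau-2}/J$. Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $(s,L,\kappa,J,\tau)$. Unlike Ruggieri (2026), I require a smooth density. Such conditions matter in related problems (Kennedy et al.\ 2024; Hou and Li 2026). Only the upper bounds use this one, since $R$ is uniform in all the lower bounds.

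\subsection{Target Parameters}

The history-specific Average Direct Treatment Effect is
\[
\theta_\sigma(h)=\E[Y_\sigma(1,\bm 0)-Y_\sigma(0,\bm 0)\mid H=h,R=0].
\]
It averages over the distribution of the covariate at the cutoff.

\begin{ass}[Path Independence]\label{ass:pi}
One of the following versions holds.
\begin{enumerate}[(a)]
\item \emph{All horizons:} $\theta_\sigma(h)$ does not depend on $h$, for each $0\leq\sigma\leq\tau$.
\item \emph{Long run:} $\theta_\tau(h)$ does not depend on $h$.
\end{enumerate}
\end{ass}

Version (a) is Assumption 7 of Ruggieri (2026) at the focal period. Version (b) allows the history to affect how quickly the outcome adjusts. In both cases the target is the common value $\theta=\theta_\tau(h)$.

\subsection{Identification}

The following is a direct extension of Proposition 6 of Ruggieri (2026).

\begin{prop}[Identification]\label{prop:id}
Suppose that Assumptions \ref{ass:cont}--\ref{ass:reg} hold. Then
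\begin{align}
g_h^+[1]\,\theta_0(h)&=g_h^+[Y_0]-g_h^-[Y_0],\label{eq:level}\\
g_h^+[1]\,\{\theta_\sigma(h)-\theta_k(h)\}&=\sum_{x=1}^Jg_h^+[I_x]\left\{\frac{g_h^+[I_xS_\sigma(Y_\sigma-Y_k)]}{g_h^+[I_xS_\sigma]}-\frac{g_h^-[I_xS_\sigma(Y_\sigma-Y_k)]}{g_h^-[I_xS_\sigma]}\right\}.\label{eq:growth}
\end{align}
Equation \eqref{eq:growth} holds for all $k<\sigma$ under strict trends, and for $k=\sigma-1$ under sequential trends.
\end{prop}

Each denominator in \eqref{eq:growth} corresponds to one group of stayers. The difficulty of estimation depends on the number $M$ of groups that must be combined to obtain a quantity that is common across histories. I consider three models, each of which includes Assumptions \ref{ass:cont} and \ref{ass:reg}.

\begin{center}
\begin{tabular}{cllcc}
\toprule
Model & Common trends & Path independence & Covariate values & $M$\\
\midrule
A & either version & all horizons & $J\geq2$ & $2J$\\
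B & strict & long run & $J\geq1$ & $2J$\\
C & sequential & long run & $J\geq1$ & $2J\tau$\\
\bottomrule
\end{tabular}
\end{center}

Results for Model A hold separately for each version of common trends. With strict trends, it combines limited path independence with the covariate extension proposed in Section 3.5 of Ruggieri (2026).

\section{Minimax Rates with a Discrete Covariate}\label{sec:disc}

\subsection{The Rate for Every Distribution of Histories}

Let $\lambda_h=np_h$ be the expected number of units with history $h$. For an integer $d\geq2$ and $\eta\in(0,1]$, define
\[
\ell(\eta)=[\log(e/\eta)]^{1+1/s},\qquad N_d(\eta)=\sum_h\lambda_h\min\{1,\lambda_h/\ell(\eta)\}^{d-1}.
\]
The function $N_d$ is continuous, nondecreasing and at most $n$. It acts as an effective sample size. Let $\rho_d(n,p)$ be the largest $\eta\in(0,1]$ with $\eta^{2+1/s}N_d(\eta)\leq1$. For a given model, define
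\[
\mathcal R(n,p)=\inf_{\widehat\theta}\ \sup\ \big\{\E(\widehat\theta-\theta)^2\big\}^{1/2},
\]
where the supremum is over the distributions in the model with history probabilities $p$.

\begin{theorem}[Minimax Rate]\label{thm:main}
In each of Models A, B and C, for all $n$ and $p$,
\[
\mathcal R(n,p)\asymp\rho_{M+1}(n,p).
\]
The smallest worst-case expected length of a confidence interval with uniform coverage $0.95$ has the same order. Both rates are attained without knowledge of $p$.
\end{theorem}

\subsection{How Many Histories Can Be Accommodated?}

Let $\mathcal R(n,K)$ be the supremum of $\mathcal R(n,p)$ over distributions with at most $K$ histories.

\begin{cor}[Number of Histories]\label{cor:K}
In each of Models A, B and C, with $N=n^{M+1}/K^M$,
\[
\mathcal R(n,K)\asymp\min\left\{1,\;n^{-\frac s{2s+1}}+N^{-\frac s{2s+1}}[\log(e+N)]^{\frac{M(s+1)}{2s+1}}\right\}.
\]
Thus $\mathcal R(n,K)\to0$ as $n\to\infty$ if and only if $K=o(n^{1+1/M})$. For a given sequence of history distributions, $\mathcal R(n,p)\to0$ if and only if $\sum_h(np_h)^{M+1}\to\infty$.
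\end{cor}

The term $n^{-s/(2s+1)}$ is the usual rate for a regression function at a point (Stone 1980). In Model A with $s=2$ and a binary covariate, the additional term is $(K^4/n^5)^{2/5}[\log(e+n^5/K^4)]^{12/5}$.

The three models omit the case of no covariate and path independence at all horizons. There the factor $g_h^+[1]$ cancels from \eqref{eq:growth}, and $K=o(n^2)$ suffices for consistency, as shown in Section \ref{sec:est}. With $K=2^t$ equally likely histories, one can then condition on about $2\log_2n$ past periods. A binary covariate lowers this number to $\frac54\log_2n$.

\subsection{Why Are $M$ Units per History Not Enough?}

Lemma \ref{lem:line} constructs families of within-history distributions whose observable probabilities are affine in a scalar $z$, and whose effect is $P(z)/\Pi(z)$. The polynomial $\Pi$ has one linear factor for each group of stayers. The numerator $P$ can be any sufficiently small polynomial of degree at most $d=M+1$.

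Take $d+1$ small, equally spaced points $z_0,\dots,z_d$, and choose $P$ so that the effect at $z_l$ is $(-1)^lc$. Draw $z$ independently for each history, with probabilities $2^{1-d}\binom dl$ on even $l$ in one design and on odd $l$ in the other. Path independence holds exactly in both designs, with effects $c$ and $-c$. The likelihood of $M$ or fewer units is a polynomial in $z$ of degree less than $d$. Its $d$th difference vanishes, so it has the same mean in the two designs. This argument explains the threshold. Obtaining the sharp rate requires $z$ to vary with the running variable on many scales at once.

\section{Generalization to a Continuous Covariate}\label{sec:cont}

Now let $X\in[0,1]$, and let $(X,R)$ have density $f_h(x,r)$ given $H=h$. Define $g_h[A](x,r)=f_h(x,r)\E_{hxr}[A]$, with one-sided limits $g_h^\pm[A](x)$ at $r=0$. Fix $L\geq1$ and $0<\kappa\leq1/4$.

\begin{ass}[Smoothness and Overlap, Continuous Covariate]\label{ass:reg2}
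For all $h$ and $0\leq k\leq\sigma\leq\tau$, the functions $g_h[S_\sigma]$ and $g_h[S_\sigma Y_k]$ of $(x,r)$ have norm $\|\cdot\|_s$ at most $L$ on each side of $r=0$. Moreover, $f_h$ is continuous at $r=0$, $g_h^\pm[S_\tau](x)\geq\kappa$, and $\E[Y_k^2\mid H,R]\leq L$.
\end{ass}

\begin{theorem}[Continuous Covariate]\label{thm:cont}
Consider the model given by Assumptions \ref{ass:cont}, \ref{ass:ct}(a), \ref{ass:pi}(a) and \ref{ass:reg2}. For all $n\geq2$ and $K\geq1$,
\[
c\,e^{-Ck^*}\leq\mathcal R(n,K)\leq C\,e^{-ck^*},\qquad k^*=\frac{\log n}{\log(e+K\log n/n)}.
\]
The upper bound is attained without knowledge of $p$.
\end{theorem}

Uniform consistency is therefore possible if and only if $K\leq n^{1+o(1)}$, and a polynomial rate if and only if $K=O(n/\log n)$. If histories contain a fixed number of units on average, however large, the minimax error is $n^{-\Theta(1/\log\log n)}$. These conclusions hold for every $s$. The theorem does not determine the constant in the exponent.

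\section{Estimation and Statistical Inference}\label{sec:est}

I return to a discrete covariate. Say that a parameter $\vartheta$ satisfies a \emph{moment condition of degree $d$} if
\begin{equation}\label{eq:moment}
U_h=\vartheta V_h\quad\text{and}\quad V_h\geq\kappa^d\quad\text{for every }h,
\end{equation}
where $U_h$ and $V_h$ are fixed signed sums of products of $d$ limits of the kinds appearing in Proposition \ref{prop:id}.

Multiplying through by the $M$ denominators gives such conditions with $d=M+1$, where $V_h$ is $g_h^+[1]$ times the product of the denominators. In Model B, add \eqref{eq:level} to \eqref{eq:growth} with $(k,\sigma)=(0,\tau)$. In Model C, add \eqref{eq:level} to all $\tau$ one-period versions of \eqref{eq:growth}. In Model A, treat $\theta_1$ and each later increment $\theta_\sigma-\theta_{\sigma-1}$ separately, and add the estimates.

Let $\mathcal K$ be a bounded function supported on $[0,1]$, with $\int\mathcal K=1$ and $\int u^l\mathcal K(u)du=0$ for integers $1\leq l<s$. Put $\mathcal K_j(r)=2^j\mathcal K(2^jr)$, $\psi_0=\mathcal K_0$, and $\psi_j=\mathcal K_j-\mathcal K_{j-1}$ for $j\geq1$. For $\bm j\in\mathbb N_0^d$ and $B\subseteq\{1,\dots,d\}$, write $|\bm j_B|=\sum_{i\in B}j_i$, and define
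\[
\mathcal I(\eta)=\left\{\bm j:\ 2^{s|\bm j_B|}\leq\eta^{-1}[\log(e/\eta)]^{|B|-1}\text{ for all nonempty }B\right\}.
\]

Let $m_h$ be the number of sampled units with history $h$. If $m_h\geq d$, form $d$ disjoint groups of $\lfloor m_h/d\rfloor$ of these units. To estimate $\prod_{i=1}^dg_h^{\pm_i}[A_i]$, let $\overline A_{ij}$ be the mean of $A_i\psi_j(\pm_iR)$ in group $i$, and compute
\begin{equation}\label{eq:prod}
\sum_{\bm j\in\mathcal I(\eta)}\ \prod_{i=1}^d\overline A_{ij_i}.
\end{equation}
This gives estimates of $U_h$ and $V_h$. Next define
\[
\omega_\eta(m)=m\min\{1,m/\ell(\eta)\}^{d-1}\,\I[m\geq d],\qquad \widehat N(\eta)=\sum_h\omega_\eta(m_h),
\]
and let $\widehat\eta$ be the largest $\eta\in(0,1]$ with $\eta^{2+1/s}\widehat N(\eta)\leq1$. If $\widehat\eta=1$, set $\widehat\vartheta=0$. Otherwise take $\eta=\widehat\eta$, and let $\widehat U$ and $\widehat V$ average the history-specific estimates with weights $\omega_\eta(m_h)/\widehat N(\eta)$. The estimator is $\widehat\vartheta=\widehat U/\max\{\widehat V,\kappa^d\}$.

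\begin{prop}[Risk of the Estimator]\label{prop:upper}
Suppose that Assumption \ref{ass:reg} and condition \eqref{eq:moment} hold, with $2\leq d\leq 2J\tau+1$. Then
\[
\E[(\widehat\vartheta-\vartheta)^2\mid H_1,\dots,H_n]\leq C\widehat\eta^{\,2}\qquad\text{and}\qquad\E\widehat\eta^{\,2}\leq C\rho_d(n,p)^2.
\]
\end{prop}

By Markov's inequality, $\widehat\vartheta\pm C\widehat\eta$ has coverage at least $0.95$ in every sample for a suitable $C$. I have not optimized this constant.

With $J=1$ and path independence at all horizons, each increment satisfies a condition of degree two. So does $\theta_0$, after multiplying \eqref{eq:level} by $g_h^+[1]$. The estimator is then consistent whenever $K=o(n^2)$, in line with Zeng et al.\ (2024). The same argument applies to each covariate-specific effect if path independence at all horizons is imposed separately for each value of $X$.

\section{Conclusion}\label{sec:concl}

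When trends are common only within histories, the value of path independence depends on how many groups of stayers enter the restricted effect. In the three discrete models studied here, $M$ groups permit $o(n^{1+1/M})$ histories and no more. With a continuous covariate, the number of histories cannot exceed the number of units by any power of $n$. A researcher who needs more must assume more. Two sufficient choices are common trends in the pooled population and path independence for each covariate value at every horizon.

\section*{Proofs}

I use three standard facts. The first is the Efron--Stein inequality: if $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th, then $\Var Z\leq\sum_i\E(Z-Z_i)^2$ (Boucheron, Lugosi and Massart 2013, Theorem 3.1). The second is that the squared Hellinger distance $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products, and that total variation is at most $\mathsf H$ (Tsybakov 2009, Section 2.4). The third follows from $2ab\leq a^2+b^2$ and a geometric series: for multi-indices of fixed length,
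\begin{equation}\label{eq:schur}
\sum_{\bm j,\bm j'}|a_{\bm j}a_{\bm j'}|\prod_i2^{-|j_i-j_i'|/2}\leq C\sum_{\bm j}a_{\bm j}^2.
\end{equation}

\subsection*{Proposition \ref{prop:id}}

Fix $(h,x)$ and the side on which $D_0=a$, and let $S_\sigma(a)=\prod_{l=1}^{\sigma}(1-D_l(a))$. For $k\leq\sigma$, decompose $\E_{hxr}[Y_kS_\sigma]$ over the paths that vanish through period $\sigma$. Each agrees with $\bm 0$ through period $k$. By Assumption \ref{ass:cont}, the one-sided limit is therefore $\E_{hx0}[Y_k(a,\bm 0)S_\sigma(a)]$. Likewise, $\E_{hxr}[S_\sigma]\to\E_{hx0}[S_\sigma(a)]$.

Taking $k=\sigma=0$ identifies $\E_{hx0}[Y_0(a,\bm 0)]$. Each ratio in \eqref{eq:growth} equals $\E_{hx0}[\sum_{k<l\leq\sigma}\Delta_l(a)\mid S_\sigma(a)=1]$, and Assumption \ref{ass:ct} removes the conditioning in the stated cases. Averaging over $x$ with weights $g_h^+[I_x]/g_h^+[1]$ gives both equations.

\subsection*{Proposition \ref{prop:upper}}

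\emph{Step 1: one product.} Condition on the histories, and fix $h$ with $m=m_h\geq d$. Let $\mu_{ij}=\E\overline A_{ij}$. A Taylor expansion gives $|\mu_{ij}|\leq C2^{-sj}$ and $\sum_j\mu_{ij}=g_h^{\pm_i}[A_i]$. Since $|\psi_j|\leq C2^j$ and $\psi_j$ vanishes outside $[0,2^{1-j}]$,
\[
|\mathrm{Cov}(\overline A_{ij},\overline A_{ij'})|\leq Cm^{-1}2^{\min(j,j')}=Cm^{-1}2^{(j+j')/2}\,2^{-|j-j'|/2}.
\]
Define $q_b$ by $2^{sq_b}=\eta^{-1}[\log(e/\eta)]^{b-1}$, so that $1+q_b\leq C\log(e/\eta)$. Every index outside $\mathcal I(\eta)$ has $|\bm j_B|>q_{|B|}$ for some $B$. Summing first over the coordinates outside $B$, the bias of \eqref{eq:prod} is at most
\[
C\sum_{b=1}^d(1+q_b)^{b-1}2^{-sq_b}\leq C\eta.
\]
Expanding around the means, the centered statistic is
\[
\sum_{B\neq\emptyset}\ \sum_{|\bm j_B|\leq q_{|B|}}a_B(\bm j_B)\prod_{i\in B}(\overline A_{ij_i}-\mu_{ij_i}),
\]
where $|a_B|\leq\prod_{i\notin B}\sum_j|\mu_{ij}|\leq C$. The groups are independent, so terms with different $B$ are uncorrelated. By \eqref{eq:schur}, the variance is at most
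\[
C\sum_{b=1}^dm^{-b}(1+q_b)^{b-1}2^{q_b}\leq C\frac{\eta^{-1/s}}m\sum_{b=1}^d\left(\frac{\ell(\eta)}m\right)^{b-1}\leq\frac{C\eta^{-1/s}}{\omega_\eta(m)}.
\]

\emph{Step 2: conditional risk.} Condition \eqref{eq:moment} implies $|\vartheta|\leq C$, which settles the case $\widehat\eta=1$. Otherwise $\widehat\eta^{\,2+1/s}\widehat N(\widehat\eta)=1$. Let $\overline U$ and $\overline V$ be the weighted averages of $U_h$ and $V_h$. Different histories are conditionally independent. By Step 1, $\widehat U$ and $\widehat V$ have bias at most $C\widehat\eta$ and variance at most $C\widehat\eta^{-1/s}/\widehat N(\widehat\eta)=C\widehat\eta^{\,2}$. Since $\overline U=\vartheta\overline V$ and $\overline V\geq\kappa^d$,
\begin{equation}\label{eq:ratio}
|\widehat\vartheta-\vartheta|\leq\kappa^{-d}\big(|\widehat U-\overline U|+|\vartheta|\,|\widehat V-\overline V|\big).
\end{equation}
This proves the first claim.

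\emph{Step 3: the sizes of the histories.} Write $\rho=\rho_d(n,p)$, $\ell=\ell(\rho)$, $\omega=\omega_\rho$ and $Z=\widehat N(\rho)$. Because $\rho\geq n^{-s/(2s+1)}$ and $\widehat\eta\leq1$, I may assume $n\geq16d$ and $\rho<1$.

If $\lambda_h\geq8d$, Chebyshev's inequality gives $\Prob(m_h\geq\lambda_h/2)\geq1/2$. If $\lambda_h<8d$, then $p_h\leq1/2$, so $\Prob(m_h=d)\geq(\lambda_h/d)^de^{-16d}$, while $\omega(d)\geq\ell^{1-d}$. In both cases $\E\omega(m_h)\geq c\lambda_h\min\{1,\lambda_h/\ell\}^{d-1}$. Hence $\E Z\geq cN_d(\rho)=c\rho^{-2-1/s}$.

For every $m\geq1$,
\[
0\leq\omega(m)-\omega(m-1)\leq d\,\omega(m)/m\leq d.
\]
Let $Z_i$ be computed without unit $i$. Then $\sum_i(Z-Z_i)^2\leq d^2Z$, so $\Var Z\leq d^2\E Z$ and $\Prob(Z<\E Z/2)\leq C\rho^{2+1/s}$. Outside this event $\widehat N(\rho)\geq c\rho^{-2-1/s}$, and monotonicity of $\widehat N$ gives $\widehat\eta\leq C\rho$. The second claim follows.

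\subsection*{Theorem \ref{thm:main}}

Let $d=M+1$. The upper bounds follow from Section \ref{sec:est}. The lower bounds use three lemmas.

\begin{lem}[Affine Families]\label{lem:line}
In each model there are $c_0>0$ and a polynomial $\Pi$ of degree $d-1$, with $\Pi(0)=1$, that have the following property. Let $P$ be a polynomial of degree at most $d$ with coefficients bounded by $c_0$. Then there is a family of within-history distributions, indexed by functions $t$ on $[0,1]$ with $\|t\|_s\leq c_0$, such that:
\begin{enumerate}[(a)]
\item Assumptions \ref{ass:cont} and \ref{ass:reg} hold. Trends are strict in Models A and B, and sequential in Model C.
\item $\theta_\tau=P(t(0))/\Pi(t(0))$. In Model A, also $\theta_0=0$ and $\theta_1=\dots=\theta_\tau$.
\item The data on a unit are a fixed function of a record $O$, which includes $R$ and has density $1+t(|R|)\chi(O)$ with respect to a law $Q$. Here $Q$ and $\chi$ do not depend on $t$, $R$ is uniform under $Q$, $|\chi|\leq C$, and $|t\chi|\leq1/2$.
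\end{enumerate}
\end{lem}

\noindent\emph{Proof.} Let $G=\tau$ in Model C and $G=1$ otherwise. Index the $M=2JG$ groups of stayers by $i=(x,\sigma,a)$, with $1\leq\sigma\leq G$. Choose distinct integers $u_i\geq2$ and put $\Pi(z)=\prod_i(1+u_iz)$. Let $(\alpha_1,\dots,\alpha_J)=(1,-1,0,\dots,0)$ if $J\geq2$, and $\alpha_1=0$ if $J=1$. Let $w_i(z)$ and $w_0(z)$ be affine functions with small coefficients, chosen below, with $w_0=0$ if $J\geq2$. Write $w_{x0a}=aw_0$.

Draw $R$ uniformly. The following probabilities are conditional on $R$, with $z=t(|R|)$. Draw $X$ with $\Prob(X=x)=(1+\alpha_xz)/J$. Then, independently for $a=0,1$ given $X$, draw a date $F^a\in\{1,\dots,G,\infty\}$ such that
\[
\Prob(X=x,\ F^a>\sigma)=2^{-\sigma}(1+u_{x\sigma a}z)/J,\qquad1\leq\sigma\leq G,
\]
and draw signs $\bm\varepsilon^a=(\varepsilon_0^a,\dots,\varepsilon_G^a)$ such that
\begin{equation}\label{eq:pmf}
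\Prob(X=x,F^a=k,\bm\varepsilon^a=\bm\varepsilon)=2^{-G-1}\Big\{\Prob(X=x,F^a=k)+\frac{\I[k=\infty]}J\sum_{\sigma=0}^G2^{-\sigma}w_{x\sigma a}(z)\,\varepsilon_\sigma\Big\}.
\end{equation}
These probabilities are affine in $z$. They are bounded away from zero when $z$ and the coefficients of the $w$'s are small.

Set $D_\sigma(a)=\I[F^a=\sigma]$. For $i=(x,\sigma,a)$, equation \eqref{eq:pmf} gives $\E[\varepsilon_\sigma^a\mid X=x,F^a>\sigma]=w_i(z)/(1+u_iz)$. Let $(\tau+1)\Delta_\sigma(a)$ equal $\varepsilon^a_\sigma$ if $F^a>\sigma$, and equal this conditional mean if $F^a\leq\sigma$. Let $\Delta_\sigma(a)=0$ for $\sigma>G$. Define
\[
Y_\sigma(a,\bm v)=\frac{\varepsilon_0^a}{\tau+1}+\sum_{k=1}^\sigma\Delta_k(a)\prod_{l=1}^k(1-v_l).
\]
Assumption \ref{ass:cont} and sequential trends hold by construction. When $G=1$, the path is determined by $D_1(a)$, so strict trends hold.

The data are a function of $O=(R,X,F^{D_0},\bm\varepsilon^{D_0})$. Taking $Q$ to be the law of $O$ at $t=0$ gives (c). Observed outcomes are bounded by one. Each function in Assumption \ref{ass:reg} therefore has the form $\frac12\{b_0+b_1t(|r|)\}$ on each side, with $|b_0|\leq1$ and $|b_1|\leq C$, and has norm at most one for small $c_0$. Also $g_h[I_x]$ is continuous and $g_h^\pm[I_xS_\tau]\geq2^{-G-2}/J\geq\kappa$. This proves (a).

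At $z=t(0)$,
\[
(\tau+1)\theta_\tau=w_0(z)+\sum_{i=(x,\sigma,a)}(2a-1)\frac{(1+\alpha_xz)\,w_i(z)}{J(1+u_iz)}.
\]
The right side is linear in the coefficients of the $w$'s. Its range contains $1$ and $z$. For $J=1$, use $w_0$. For $J\geq2$, the choice $w_i=1+u_iz$ with $x=1$ or $x=2$ gives multiples of $1+z$ and $1-z$. The choice $w_i=1$ then shows that the range contains $1/(1+u_iz)$, because $\alpha_x\neq u_i$. By partial fractions, it contains $P/\Pi$ for every $P$ of degree at most $M+1$. A fixed linear right inverse gives $w$'s with coefficients at most $Cc_0$. In Model A, $w_0=0$ and $G=1$, which gives the rest of (b). \hfill$\square$

\begin{lem}[Two Priors]\label{lem:priors}
Let $\Pi$ and $c_0$ be as in Lemma \ref{lem:line}. For a sufficiently large integer $q$, put
\[
\eta=q^{d-1}2^{-dqs},\qquad j_0=q-\lfloor q/(2d+2)\rfloor,\qquad b=2^{-j_0}.
\]
There are a polynomial $\Omega$ of degree $d$ with coefficients bounded by one, numbers $\nu^\pm$, and random functions $t^\pm$ such that:
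\begin{enumerate}[(a)]
\item $\|t^\pm\|_s\leq c_0$, $|t^\pm|\leq Cb^s$, and $t^\pm$ vanishes outside $[0,b]$.
\item $\Omega(t^\pm(0))/\Pi(t^\pm(0))=\nu^\pm$ with probability one, $|\nu^\pm|\leq Cb^{ds}$, and $\nu^+-\nu^-\asymp\eta$.
\item The function $\Xi_k(r_1,\dots,r_k)=\E\prod_it^+(r_i)-\E\prod_it^-(r_i)$ vanishes for $k<d$, and $\|\Xi_d\|_{L^2}^2\leq C\eta^{2+1/s}\ell(\eta)^{1-d}$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof. Step 1: a basis.} Let $\phi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Put $\phi_j(r)=2^{-sj}\phi(2^jr)$ for $j\in\mathcal J=\{j_0,\dots,2q-j_0\}$. Then $\|\sum_j\zeta_j\phi_j\|_s\leq C$ whenever all $|\zeta_j|\leq1$. Indeed, derivatives of order less than $s$ are bounded by geometric series. The derivative of $\phi_j$ of order $\lceil s\rceil$ is supported on $[2^{-j-1},2^{-j}]$, so that of the sum is at most $Cr^{s-\lceil s\rceil}$. Integrating this bound gives the H\"older condition.

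Let $\Psi(r_1,\dots,r_d)=\sum\prod_i\phi_{j_i}(r_i)$, where the sum is over $\bm j\in\mathcal J^d$ with $\sum_ij_i=dq$. The number of terms is of order $q^{d-1}$, so $\Psi(\bm 0)\asymp\eta$. Moreover, $\int\phi_j\phi_{j'}\leq2^{-(s+1/2)(j+j')}2^{-|j-j'|/2}$ and $\ell(\eta)\asymp q^{1+1/s}$. By \eqref{eq:schur},
\begin{equation}\label{eq:Psi}
\|\Psi\|_{L^2}^2\leq Cq^{d-1}2^{-dq(2s+1)}\asymp\eta^{2+1/s}\ell(\eta)^{1-d}.
\end{equation}

\emph{Step 2: matching moments without the constraint.} Let $W_0$ be uniform on $[0,2\pi]$. Independently, let $W^+$ be uniform on $\{2l\pi/d\}$ and $W^-$ uniform on $\{(2l+1)\pi/d\}$, for $0\leq l<d$. Put $\zeta_j^\pm=\cos((j-q)W_0+W^\pm)$. The expectation of $e^{\mathrm ilW^\pm}$ is zero for $0<|l|<d$, and is $\pm1$ for $|l|=d$. Writing cosines as exponentials shows that products of fewer than $d$ of the $\zeta$'s have the same mean under both signs, and that
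\[
\E\prod_{i=1}^d\zeta^+_{j_i}-\E\prod_{i=1}^d\zeta^-_{j_i}=2^{2-d}\,\I\Big[\sum_ij_i=dq\Big].
\]
Let $c_1,\gamma\in(0,1)$ be small constants. Put $\delta=c_1b^s$ and $\Phi(r)=\phi(r/b)$, and let $\iota$ be independent and uniform on $\{1,\dots,d\}$. Define
\[
T^\pm=\gamma c_1\sum_{j\in\mathcal J}\zeta_j^\pm\phi_j,\qquad\widetilde t^\pm=T^\pm+\iota\delta\Phi.
\]
The moment functions of $\widetilde t^+$ and $\widetilde t^-$ agree below order $d$. At order $d$ they differ by $2^{2-d}(\gamma c_1)^d\Psi$. Note that $|T^\pm|\leq C\gamma\delta$.

\emph{Step 3: the two effects.} Let $\Omega(z)=\prod_{l=1}^d(z-l\delta)$, whose coefficients are bounded by one for large $q$. Define
\[
\nu^\pm=\frac{\E\,\Omega(\widetilde t^\pm(0))}{\E\,\Pi(\widetilde t^\pm(0))},\qquad\Omega^\pm=\Omega-\nu^\pm\Pi.
\]
The denominator is the same for both signs, because $\Pi$ has degree $d-1$, and it lies in $[1/2,2]$ for large $q$. Since $\Omega$ is monic, $\nu^+-\nu^-\asymp\Psi(\bm 0)\asymp\eta$ once $\gamma$ and $c_1$ are fixed. Since $\widetilde t^\pm(0)$ is within $C\gamma\delta$ of a root of $\Omega$, we have $|\nu^\pm|\leq C\gamma\delta^d$. The polynomial $\Omega^\pm$ is monic of degree $d$, and
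\begin{equation}\label{eq:zero}
\E\,\Omega^\pm(\widetilde t^\pm(0))=0.
\end{equation}
As a polynomial in $y$, $\delta^{-d}\Omega^\pm(\delta y)$ has coefficients within $C\gamma$ of those of $\prod_l(y-l)$. For small $\gamma$, uniformly in $q$, $\Omega^\pm$ therefore has $d$ simple real roots $z_l^\pm=\delta(l+O(\gamma))$.

\emph{Step 4: moving to the constraint.} Fix a sign and omit it from $T$, $\widetilde t$ and $z_l$. Let $\mathcal L_1,\dots,\mathcal L_d$ be the Lagrange polynomials for the nodes $z_l$. Given $T$, the numbers
\[
\frac1d\sum_{k=1}^d\mathcal L_l\big(T(0)+k\delta\big),\qquad l=1,\dots,d,
\]
sum to one and equal $1/d+O(\gamma)$. For small $\gamma$ they are probabilities. Draw $l$ from them and set
\[
t^\pm=T+\{z_l-T(0)\}\Phi.
\]
Then $t^\pm(0)=z_l$ is a root of $\Omega^\pm$, which proves (b). Part (a) holds for small $c_1$.

For (c), fix $k\leq d$, the points $r_1,\dots,r_k$, and $T$. Consider the polynomial
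\[
\Gamma(z)=\prod_{i=1}^k\big[T(r_i)+\{z-T(0)\}\Phi(r_i)\big].
\]
Its degree is at most $k$, so
\[
\Gamma(z)=\sum_l\mathcal L_l(z)\Gamma(z_l)+\I[k=d]\,\Omega^\pm(z)\prod_i\Phi(r_i).
\]
Evaluate at $z=\widetilde t(0)$ and take expectations. The left side becomes $\E\prod_i\widetilde t(r_i)$, and the sum becomes $\E\prod_it^\pm(r_i)$. The last term vanishes by \eqref{eq:zero}, because its coefficient is not random. Thus $t^\pm$ and $\widetilde t^\pm$ have the same moment functions through order $d$. Step 2 and \eqref{eq:Psi} give (c). \hfill$\square$

\begin{lem}[Information in One History]\label{lem:hell}
Let $Q$ and $\chi$ be as in Lemma \ref{lem:line}, and $t^\pm$ as in Lemma \ref{lem:priors}. Let $\mathsf H_m$ be the Hellinger distance between the laws of $m$ records that share one draw of $t^+$, or one draw of $t^-$. If $m\sim\mathrm{Binomial}(n,\lambda/n)$, then
\[
\E\mathsf H_m^2\leq e^{\lambda b}\sum_{k\geq1}\frac{(C\lambda)^k}{k!}\|\Xi_k\|_{L^2}^2.
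\]
\end{lem}

\noindent\emph{Proof.} Let $\pi^\pm=\E\prod_{i\leq m}\{1+t^\pm(|R_i|)\chi(O_i)\}$ be the two densities, where the expectation is over $t^\pm$. Since $\pi^+\geq\prod_i2^{-\I[|R_i|\leq b]}$,
\[
\mathsf H_m^2\leq\int\frac{(\pi^+-\pi^-)^2}{\pi^+}\,dQ^m\leq\int(\pi^+-\pi^-)^2\,d\widetilde Q^m,\qquad d\widetilde Q=2^{\I[|R|\leq b]}dQ.
\]
The measure $\widetilde Q$ has mass $1+b$. Each $t^\pm\chi$ vanishes for $|R|>b$ and integrates to zero under $Q$, hence also under $\widetilde Q$. Expand $\pi^+-\pi^-$ over subsets of the $m$ units. The resulting terms are orthogonal under $\widetilde Q^m$, so
\[
\mathsf H_m^2\leq\sum_{k\geq1}\binom mk(1+b)^{m-k}C^k\|\Xi_k\|_{L^2}^2.
\]
Finally, $\E\binom mk(1+b)^{m-k}=\binom nk(\lambda/n)^k(1+b\lambda/n)^{n-k}\leq e^{\lambda b}\lambda^k/k!$. \hfill$\square$

\medskip
\noindent\emph{Completion of the proof.} Take $q$ large, and write $\ell=\ell(\eta)$ and $\theta^\pm=c_0\nu^\pm$. I define two priors on the model, each independent across histories.

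If $\lambda_h\leq\ell$, apply Lemma \ref{lem:line} with $P=c_0\Omega$ and draw $t$ as $t^\pm$. The effect is exactly $\theta^\pm$. For $k>d$, Lemma \ref{lem:priors}(a) gives $\|\Xi_k\|_{L^2}^2\leq(Cb^{2s+1})^k$. Since $\ell b\leq C$, Lemma \ref{lem:hell} bounds the expected squared distance for this history by
\[
C\lambda_h^d\left\{\eta^{2+1/s}\ell^{1-d}+\ell\,b^{(2s+1)(d+1)}\right\}\leq C\lambda_h^d\,\eta^{2+1/s}\ell^{1-d}.
\]
The last step uses $(d+1)j_0\geq(d+\frac12)q$ and the equivalence in \eqref{eq:Psi}.

If $\lambda_h>\ell$, apply Lemma \ref{lem:line} with $P(z)=(\theta^-+c_2z)\Pi(z)$. This is allowed for a small constant $c_2$ and large $q$. Take $t=0$ under the minus prior, and $t(r)=c_2^{-1}(\theta^+-\theta^-)\phi(r/b')$ under the plus prior. With $b'$ a large constant multiple of $\eta^{1/s}$, we have $\|t\|_s\leq c_0$. The effect is again exactly $\theta^\pm$. One record has squared Hellinger distance at most $\int t^2\chi^2dQ\leq C\eta^{2+1/s}$, so this history contributes at most $C\lambda_h\eta^{2+1/s}$.

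Both priors are supported on the model, with common effects $\theta^+$ and $\theta^-$. The sampled histories have the same law under both, and given them, records from different histories are independent. The two laws of the full sample therefore satisfy
\[
\mathsf H^2\leq C\eta^{2+1/s}N_d(\eta).
\]
Successive values of $q^{d-1}2^{-dqs}$ differ by bounded factors. For a small constant $c_3$, one can thus choose a large $q$ with $\eta\leq c_3\rho_d$ and $\eta\asymp\rho_d$. Then $\mathsf H^2\leq Cc_3^{2+1/s}\leq1/4$, so the total variation distance is at most $1/2$.

It follows that any estimator errs by at least $(\theta^+-\theta^-)/2\geq c\rho_d$ with probability at least $1/4$ under one of the priors. Under the plus prior, an interval with uniform coverage $0.95$ contains $\theta^+$ with probability at least $0.95$, and $\theta^-$ with probability at least $0.45$. Its expected length is therefore at least $0.4(\theta^+-\theta^-)$.

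\subsection*{Corollary \ref{cor:K}}

Let $d=M+1$. For the uniform distribution on $K$ histories, $N_d(\eta)=\min\{n,N/\ell(\eta)^M\}$. For any other $p$, histories with $p_h\geq1/(2K)$ have total probability at least $1/2$, so $N_d(\eta)$ is at least $2^{-d}$ times this value. Because $N_d$ is nondecreasing, changing it by a constant factor changes $\rho_d$ by at most a constant factor. The uniform distribution is thus least favorable up to constants.

For that distribution, $\rho_d=1$ if $N\leq1$. Otherwise $\rho_d$ is the larger of $n^{-s/(2s+1)}$ and the solution of $\eta^{2+1/s}N=\ell(\eta)^M$. This solution has $\log(e/\eta)\asymp\log(e+N)$, which gives the stated rate. The same calculation with $d=2$ shows that $\rho_2\to0$ whenever $K=o(n^2)$.

For the last claim, $\ell(\eta)^{1-d}N_d(1)\leq N_d(\eta)\leq N_d(1)$. Hence $\rho_d\to0$ if and only if $N_d(1)=\sum_h\min\{\lambda_h,\lambda_h^d\}\to\infty$. Every $\lambda_h$ is at most $\max\{1,N_d(1)\}$, so this is equivalent to $\sum_h\lambda_h^d\to\infty$.

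\subsection*{Theorem \ref{thm:cont}}

Write $y=K\log n/n$, so that $k^*=\log n/\log(e+y)$.

\emph{Step 1: a family of distributions.} Let $z\in[0,1/4]$, and let $\beta$ be a function on $[0,1]$ with $\|\beta\|_s\leq1/2$. Draw $X$ and $R$ independently and uniformly. For both values of $a$, let $D_1(a)=0$ with probability $(1+Xz)/2$, with no treatment after period 1. Independently given $X$, draw a sign $\varepsilon$ with mean $\beta(X)/(1+Xz)$. Set $Y_0(a,\bm v)=0$, and $Y_\sigma(a,\bm v)=a(1-v_1)\varepsilon$ for $\sigma\geq1$. Assumptions \ref{ass:cont}, \ref{ass:ct}(a) and \ref{ass:reg2} hold, $\theta_0=0$, and
\[
\theta_1=\dots=\theta_\tau=\int_0^1\frac{\beta(x)}{1+xz}\,dx.
\]
Given $X=x$, the observable probabilities are $(1\pm xz)/2$ below the cutoff. Above it they are $(1-xz)/2$ and $(1+xz\pm\beta(x))/4$. All are affine in $z$.

\emph{Step 2: an alternating effect.} For $d\geq1$ and $0\leq l\leq d$, put
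\[
z_l=(1+l/d)/8,\qquad x_l=-1/z_l,\qquad\pi_l(x)=\prod_{k\neq l}(1+xz_k).
\]
Then $\pi_k(x_l)=0$ for $k\neq l$, and $|\pi_l(x_l)|\geq l!(d-l)!/(2d)^d\geq(4e)^{-d}$. On polynomials of degree at most $d$, define $\Lambda(\pi)=\sum_l(-1)^l\pi(x_l)/\pi_l(x_l)$, so that $\Lambda(\pi_l)=(-1)^l$.

The orthonormal Legendre polynomials on $[0,1]$ of degree at most $d$ have coefficients bounded by $C^d$. Since $|x_l|\leq8$, expanding in this basis gives a polynomial $B$ of degree at most $d$, with coefficients bounded by $C^d$, such that $\Lambda(\pi)=\int_0^1B\pi$. Let
\[
\beta(x)=\eta\,B(x)\prod_{k=0}^d(1+xz_k).
\]
For $\eta=e^{-Cd}$ with $C$ large, $\|\beta\|_s\leq1/2$. The effect at $z_l$ is $\eta\int B\pi_l=(-1)^l\eta$.

\emph{Step 3: the lower bound.} Let the $K$ histories be equally likely. Draw $z$ independently for each history, with probabilities $2^{1-d}\binom dl$ on even $l$ under one prior and on odd $l$ under the other. The common effects are $\eta$ and $-\eta$. The moments of $z$ agree below order $d$. The conditional laws of the data given the histories therefore coincide unless some history has at least $d$ units. Hence the total variation distance is at most
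\[
K\binom ndK^{-d}\leq\frac{en}d\left(\frac{en}{Kd}\right)^{d-1}.
\]
Suppose that $y\geq1$, and take $d=\lceil C_1k^*\rceil+3$. For a large constant $C_1\geq4$,
\[
\frac{Kd}{en}\geq\frac{C_1y}{e\log(e+y)}\geq\sqrt{e+y}.
\]
The distance is then at most $n^{1-C_1/2}\leq1/2$, and the risk is at least $\eta/2\geq ce^{-Ck^*}$. If $y<1$, then $k^*\geq\frac12\log n$. Take $z=0$ and $\beta=\pm cn^{-1/2}$ in every history. The two laws of the sample have $\mathsf H^2\leq1/4$ for small $c$, so the risk is at least a constant multiple of $n^{-1/2}\geq e^{-k^*}$.

\emph{Step 4: estimation from one block.} For the upper bound, let $d=\lfloor c_4k^*\rfloor$ for a small constant $c_4\leq1/4$. Put $A=S_\tau(Y_\tau-Y_0)$. The proof of Proposition \ref{prop:id} gives $U_h=\theta V_h$, where $V_h=\int g_h^+[1]\,dx\geq\kappa$ and
\[
U_h=\int\left\{g_h^+[Y_0]-g_h^-[Y_0]+g_h^+[1]\left(\frac{g_h^+[A]}{g_h^+[S_\tau]}-\frac{g_h^-[A]}{g_h^-[S_\tau]}\right)\right\}dx.
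\]
In particular $|\theta|\leq C$, so I may assume $d\geq3$. For $u\in[\kappa,L]$, the polynomial $L^{-1}\sum_{l=0}^{d-3}(1-u/L)^l$ is within $Ce^{-cd}$ of $1/u$. Up to this error, $U_h$ is a linear combination of integrals $\int\prod_{i\leq k}g_h^{\pm_i}[A_i]\,dx$ with $k\leq d$. The absolute coefficients sum to at most $C^d$.

Let $\mathcal K_j^\pm(x;X,R)$ be $4^j$ times the indicator that $0\leq\pm R\leq2^{-j}$ and that $X$ lies in the dyadic interval of length $2^{-j}$ containing $x$. Let $\psi_j^\pm=\mathcal K_j^\pm-\mathcal K_{j-1}^\pm$, with $\mathcal K_{-1}^\pm=0$, and put $s'=\min\{s,1\}$. Given $H=h$, the means of $A_i\psi_j^\pm(x;X,R)$ are at most $C2^{-s'j}$ in absolute value and sum to $g_h^\pm[A_i](x)$. From a block of $d$ units with history $h$, compute
\[
\int_0^1\sum_{j_1+\dots+j_k\leq q}\ \prod_{i=1}^kA_i\,\psi_{j_i}^{\pm_i}(x;X_i,R_i)\,dx,
\]
where the $i$th factor uses the $i$th unit. Its bias for the corresponding integral is at most
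\[
C^k\sum_{j_1+\dots+j_k>q}2^{-s'(j_1+\dots+j_k)}\leq C^d2^{-s'q/2}.
\]
There are at most $2^{q+k}$ terms, so its absolute value is at most $2^{q+k}2^k4^q\prod_i|A_i|$. Taking $q$ to be a large constant multiple of $d$ gives estimates of $U_h$ and $V_h$ with bias at most $Ce^{-cd}$ and variance at most $e^{Cd}$. These constants do not depend on $c_4$.

\emph{Step 5: the number of blocks.} The sample contains $Z=\sum_h\lfloor m_h/d\rfloor$ disjoint blocks. With probability at least $1/2$, a given unit has a history with $p_h\geq1/(2K)$. Divide the other units into $d-1$ groups of size at least $n/(2d)$. Each group contains that history with probability at least $1-e^{-n/(4dK)}\geq(1+4dK/n)^{-1}$. Since $4d\leq k^*\leq\log n$, all groups contain it with probability at least $(e+y)^{-d}\geq n^{-1/4}$. Because $\lfloor m/d\rfloor\geq m\I[m\geq d]/(2d)$, it follows that $\E Z\geq n^{3/4}/(4d)$.

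Deleting a unit lowers $Z$ by at most one, and does so for at most $dZ$ units. Thus $\Var Z\leq d\,\E Z$, and $Z\geq c\sqrt n$ except with probability $Cn^{-1/2}$.

Average the block estimates to obtain $\widehat U$ and $\widehat V$. Truncate $\widehat U/\max\{\widehat V,\kappa\}$ to the known range of $\theta$, and use zero if $Z=0$. Blocks are independent given the histories. As in \eqref{eq:ratio}, the mean squared error is at most $Ce^{-cd}+Ce^{Cd}n^{-1/2}$. For small $c_4$, the second term is at most $Cn^{-1/4}\leq Ce^{-d}$. This proves the upper bound.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Boucheron, S., G. Lugosi and P. Massart. 2013. \emph{Concentration Inequalities}. Oxford University Press.

Cai, T. T., and M. Yuan. 2010. ``Nonparametric Covariance Function Estimation for Functional and Longitudinal Data.'' Technical report.

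Cellini, S. R., F. Ferreira and J. Rothstein. 2010. ``The Value of School Facility Investments: Evidence from a Dynamic Regression Discontinuity Design.'' \emph{Quarterly Journal of Economics} 125(1).

Hou, Y., and Z. Li. 2026. ``Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness.'' arXiv:2610.18623.

Hsu, Y.-C., and S. Shen. 2024. ``Dynamic Regression Discontinuity under Treatment Effect Heterogeneity.'' \emph{Quantitative Economics} 15(4).

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman. 2024. ``Minimax Rates for Heterogeneous Causal Effect Estimation.'' \emph{Annals of Statistics} 52(2).

Lepski, O., A. Nemirovski and V. Spokoiny. 1999. ``On Estimation of the $L_r$ Norm of a Regression Function.'' \emph{Probability Theory and Related Fields} 113.

Lin, Y. 2000. ``Tensor Product Space ANOVA Models.'' \emph{Annals of Statistics} 28(3).

Marcus, M., and P. H. C. Sant'Anna. 2021. ``The Role of Parallel Trends in Event Study Settings: An Application to Environmental Economics.'' \emph{Journal of the Association of Environmental and Resource Economists} 8(2).

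Neyman, J., and E. L. Scott. 1948. ``Consistent Estimates Based on Partially Consistent Observations.'' \emph{Econometrica} 16(1).

Noack, C., T. Olma and C. Rothe. 2026. ``Inference in Regression Discontinuity Designs with Clustered Data.'' arXiv:2603.18870.

Renson, A., M. G. Hudgens, A. P. Keil, P. N. Zivich and A. E. Aiello. 2023. ``Identifying and Estimating Effects of Sustained Interventions under Parallel Trends Assumptions.'' \emph{Biometrics} 79(4).

Robins, J., L. Li, E. Tchetgen and A. van der Vaart. 2008. ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals.'' In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS.

Ruggieri, F. 2026. ``Dynamic Regression Discontinuity: An Event-Study Approach.'' arXiv:2307.14203, revised version; first posted in 2023.

Smolyak, S. A. 1963. ``Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions.'' \emph{Soviet Mathematics Doklady} 4.

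Stone, C. J. 1980. ``Optimal Rates of Convergence for Nonparametric Estimators.'' \emph{Annals of Statistics} 8(6).

Tan, J., and V. Syrgkanis. 2026. ``CausalSmith: A Formally Grounded, Self-Improving Agentic Framework for Automated Research in Causal Inference.'' arXiv:2607.22511.

Tsybakov, A. B. 2009. \emph{Introduction to Nonparametric Estimation}. Springer.

Wu, Y., and P. Yang. 2016. ``Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation.'' \emph{IEEE Transactions on Information Theory} 62(6).

Zeng, Z., S. Balakrishnan, Y. Han and E. H. Kennedy. 2024. ``Causal Inference with High-Dimensional Discrete Covariates.'' arXiv:2405.00118.

\endgroup
\end{document}
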